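\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}
\newcommand{\E}{\mathsf{E}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\HS}{\mathrm{HS}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\title{A dimension-free Berry-Esseen theorem\\for the rate distortion test}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The rate distortion test sends the empirical distribution of $n$ independent observations and the null hypothesis through a Markov kernel and compares the results by information divergence. Let $Z$ be $n$ times this divergence and assume that its variance $\sigma^2$ is finite. We prove a Berry-Esseen bound for $Z$ with one absolute constant for all sources, kernels and sample sizes. If the linear part of $Z$ vanishes, the bound is $C/\sigma$, and this order cannot be improved. In general there is one more term, given by the fourth moment of the linear part. If $\sigma\to\infty$, then $Z$ is asymptotically Gaussian exactly when its linear part satisfies Lindeberg's condition. This proves a conjecture of Harremo\"{e}s, in explicit ranges of compression, for his three examples, for infinite compact groups and for non-singular Euclidean sources with a moment condition. It also gives a central limit theorem for the mutual information of random codes of sufficiently high rate on discrete memoryless channels.
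\end{abstract}

\begin{IEEEkeywords}
Berry-Esseen bound, information divergence, likelihood ratio test, random code, rate distortion function, Stein's method.
\end{IEEEkeywords}

\section{Introduction}

Information divergence owes its place in statistical testing to two theorems. On a finite alphabet it gives the best error exponents \cite{Hoeffding}, and its distribution under the null hypothesis is asymptotically known \cite{Wilks}, so that critical values are easy to find. For large or continuous alphabets Harremo\"{e}s \cite{Harremoes} proposed to compress first, with the optimal kernel of a rate distortion problem, and to take the divergence afterwards. He conjectured on numerical evidence that the resulting statistic is asymptotically Gaussian. This would give his test its counterpart of Wilks' theorem.

There are two obstacles. The optimal kernel is rarely known and it changes with the sample size $n$, so one cannot rely on its regularity. Moreover, when the rate is near or above $\log n$, the compressed empirical distribution need not be close to the compressed null hypothesis, so the divergence cannot be replaced by a quadratic form.

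We prove a bound that uses no property of the kernel. Let $Z$ be $n$ times the divergence, assume that its variance $\sigma^2$ is finite and positive, and put $h(x)=E[Z\mid X_1=x]-EZ$. Then the distribution function of $(Z-EZ)/\sigma$ differs from the standard Gaussian one by at most
\[
C\left(\frac1\sigma+\frac{\sqrt{nEh(X_1)^4}}{\sigma^2}\right),
\]
where $C$ is an absolute constant (Theorem \ref{main}). This holds under the null hypothesis and under alternatives. When $\sigma\to\infty$, Lindeberg's condition for $h$ is necessary and sufficient for a Gaussian limit (Theorem \ref{lindeberg}). The conjecture is false without some restriction on the amount of compression. We give explicit ranges in which it holds, and for angular data we find both ends of the range.

\section{Likelihood ratio testing}

Without compression $Z$ is a multinomial log likelihood ratio. For a growing number of cells, Gaussian limits were obtained by Holst \cite{Holst} and Morris \cite{Morris} under conditions on the cell probabilities, and error bounds by Quine and Robinson \cite{Quine}. These results rest on the fact that the cell counts become independent when the sample size is Poisson. A general kernel has no such cells.

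For smoothed data the classical results concern squared error \cite{Bickel,Hall}. Other global errors of density estimates are surveyed in \cite{Berlinet}. The closest work is that of Sreekumar, Goldfeld and Kato \cite{Sreekumar}. For a fixed Gaussian kernel, and under integrability conditions, they show that the limit of the divergence is a weighted sum of $\chi^2$ variables under the null hypothesis and Gaussian under an alternative. Their method requires weak convergence of the normalized density estimate.

Under the null hypothesis $Z/n$ is also the divergence in the soft covering lemma, with the sample as a random codebook. Its mean and its concentration have been studied in \cite{Yassaee,Cuff}, but we know of no limit law for it as the block length grows. Limit laws for the error probability of random codes are studied in \cite{Truong}.

Our method is related to the second order Poincar\'{e} inequalities of Chatterjee \cite{Chatterjee08,Chatterjee09}; see also \cite{Last,Trauthwein}. In discrete models these are usually combined with a localization property and a lower bound on the variance, both proved model by model. We replace them by two inequalities for information divergence that hold for every kernel, Lemmas \ref{operator} and \ref{reverse}.

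\section{The rate distortion statistic}

Let $\Psi$ be a Markov kernel from a measurable space $\Omega$ to a standard Borel space. Let $Q$ be the null hypothesis and put $\nu=\Psi(Q)$. The observations $X_1,\dots,X_n$, $n\ge2$, are independent with a common distribution $P$, which need not be $Q$, and $X$ denotes a generic observation. With $Emp_n$ the empirical distribution, the statistic is
\[
Z=nD\left(\Psi(Emp_n)\Vert\nu\right).
\]
Our only standing assumption is that $Z$ has finite variance. Then $\ell(x)=D(\Psi(\delta_x)\Vert\nu)$ is finite outside a $P$-null set, which we discard, and $\Psi(\delta_x)$ has a jointly measurable density $k(x,y)$ with respect to $\nu$. Logarithms are natural. The letters $C$ and $c$ denote positive constants, which are absolute unless something else is said.

For a list $A$ of $m$ points put $S_A(y)=\sum_{x\in A}k(x,y)$ and
\[
G(A)=\sum_{x\in A}\int k(x,y)\log\frac{S_A(y)}{k(x,y)}\,d\nu(y).
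\]
If a uniformly chosen entry of $A$ is sent through $\Psi$, then $G(A)/m$ is the conditional entropy of its index given the output. Hence $0\le G(A)\le m\log m$. We have
\begin{equation}\label{split}
Z=G(X_1,\dots,X_n)+\sum_{i=1}^n\left(\ell(X_i)-\log n\right).
\end{equation}
For $m=n-1$ the quantity $(G(A,x)-G(A))/n$ is the conditional entropy of an event of probability $1/n$, so
\begin{equation}\label{addone}
0\le G(A,x)-G(A)\le1+\log n.
\end{equation}
We say that $F$ is of \emph{divergence type} if $F=G(X_1,\dots,X_n)+\sum_i\phi(X_i)$ with $\phi\in L^2(P)$. Both $Z$ and $G$ are of this type.

For any symmetric square integrable function $F$ of the observations we write
\begin{gather*}
\sigma^2=\Var F,\qquad h(x)=E[F\mid X_1=x]-EF,\\
\Delta(F)=\sup_s\left|\Pr(F-EF\le\sigma s)-\Phi(s)\right|,
\end{gather*}
where $\Phi$ is the standard Gaussian distribution function. The \emph{linear part} of $F$ is $\sum_ih(X_i)$. We abbreviate $Eh(X)^p$ to $Eh^p$, and note that $nEh^2\le\sigma^2$. We shall follow the three examples of \cite{Harremoes}, each under its null hypothesis.

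\begin{example}[Test of uniformity]
Let $Q$ be uniform on $l$ letters. Hamming distortion leads to $\Psi(\delta_x)=\alpha\delta_x+(1-\alpha)Q$ with $0<\alpha\le1$. By symmetry $h=0$.
\end{example}

\begin{example}[Normality test]
Let $Q$ be standard Gaussian. Up to a scaling of the output, squared distance leads to $\Psi(\delta_x)=N(\alpha x,1-\alpha^2)$ with $0<\alpha<1$. Here symmetry does not remove the linear part.
\end{example}

\begin{example}[Angular data]
Let $Q$ be uniform on the circle. Squared chordal distance leads to the von Mises kernel $k(x,y)=e^{\kappa\cos(x-y)}/I_0(\kappa)$. Again $h=0$.
\end{example}

\section{Second differences}

The norm and inner product are those of $L^2(P)$. A function on $\Omega^2$ is identified with an integral operator, with operator norm $\|\cdot\|_\op$ and Hilbert-Schmidt norm $\|\cdot\|_\HS$. The second difference
\[
J_A(x,x')=G(A,x,x')-G(A,x)-G(A,x')+G(A)
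\]
comes from the function $s\log s$, so
\begin{equation}\label{second}
J_A(x,x')=\int\!\int_0^{k(x,y)}\!\!\int_0^{k(x',y)}\!\frac{du\,dv\,d\nu(y)}{S_A(y)+u+v}.
\end{equation}
We insert $1/s=\int_0^\infty e^{-ts}dt$; see \cite{Merhav} for related uses of such formulas. Put $z=(t,y)$, $d\mu=t^{-2}dt\,d\nu(y)$, $p_z(x)=1-e^{-tk(x,y)}$ and
\[
J[w](x,x')=\int p_z(x)p_z(x')w(z)\,d\mu(z).
\]
Then $J_A=J[e^{-tS_A}]$. For $0\le w\le1$ the operator $J[w]$ is positive semidefinite, and pointwise
\begin{equation}\label{bounded}
0\le J[w](x,x')\le J_\emptyset(x,x')=G(x,x')\le2\log2.
\end{equation}
Put $a(z)=Ee^{-tk(X,y)}$. If $A$ consists of $m$ independent observations, then $EJ_A=J[a^m]$.

We shall use Hardy's inequality in the form
\begin{equation}\label{hardy}
\int_0^\infty\Big(\frac1t\int_0^tg\Big)^2w(t)\,dt\le4\int_0^\infty g(t)^2w(t)\,dt
\end{equation}
for $g\ge0$ and decreasing $w\ge0$. It follows by applying the classical case $w=1$ to $g\sqrt w$.

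\begin{lemma}\label{operator}
For every real $m\ge0$ and every $x$,
\[
\|J[a^m]\|_\op\le\frac4{m+1},\qquad\|J[a^m](x,\cdot)\|^2\le\frac6{m+1}.
\]
\end{lemma}

\begin{IEEEproof}
Write $J=J[a^m]$. For the first bound it suffices to estimate $\langle u,Ju\rangle$ for $u\ge0$. Fix $y$, write $k=k(X,y)$ and $u=u(X)$, and let $g(t)=E[uke^{-tk}]$. Then $\langle u,p_z\rangle=\int_0^tg$, and the Cauchy-Schwarz inequality gives $g^2\le E[u^2k](-\partial a/\partial t)$. By (\ref{hardy}),
\begin{align*}
\int_0^\infty\langle u,p_z\rangle^2a^m\frac{dt}{t^2}
&\le4E[u^2k]\int_0^\infty-\frac{\partial a}{\partial t}\,a^m\,dt\\
&\le\frac{4E[u^2k]}{m+1}.
\end{align*}
Now integrate over $y$ and use $\int k\,d\nu=1$. The second bound follows from $(Ju)(x)^2\le J(x,x)\langle u,Ju\rangle$ and (\ref{bounded}).
\end{IEEEproof}

The next lemma reverses Jensen's inequality. It will allow us to express all errors in terms of the true variance.

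\begin{lemma}\label{reverse}
If $A$ consists of $m$ independent observations, then $E\|J_A\|_\HS^2\le C\|EJ_A\|_\HS^2$.
\end{lemma}

\begin{IEEEproof}
Fix $y,y'$, put $U=k(X,y)$ and $V=k(X,y')$, and define
\begin{gather*}
b(s,t)=Ee^{-sU-tV},\qquad\tilde b(s,t)=b(s,0)b(0,t),\\
r(s,t)=E[(1-e^{-sU})(1-e^{-tV})],\\
q(s,t)=E[sU\,tV\,e^{-sU-tV}].
\end{gather*}
The two squared norms in the lemma are the integrals over $y,y'$ of
\[
\iint r^2b^m\frac{ds\,dt}{s^2t^2}\quad\text{and}\quad\iint r^2\tilde b^m\frac{ds\,dt}{s^2t^2}.
\]
The function $r$ is the double primitive of $q/(st)$, and $b$ is decreasing in each variable. By (\ref{hardy}), applied twice, we may replace $r$ by $q$ in the first integral at the cost of a factor $16$. In polar coordinates it is then enough to prove that on each ray
\begin{equation}\label{ray}
\int_0^\infty q^2b^m\rho^{-3}d\rho\le C\int_0^\infty r^2\tilde b^m\rho^{-3}d\rho,
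\end{equation}
where $\rho$ is the radius. On a ray, $r$ increases from $0$, $b$ decreases from $1$, both are continuous, and
\begin{gather*}
q\le r,\qquad r(2\rho)\le4r(\rho),\qquad\tilde b\ge b-r,\\
q(\rho)\le b(\rho/2)-b(\rho).
\end{gather*}
The first two inequalities follow from $ve^{-v}\le1-e^{-v}$ and the concavity of $1-e^{-v}$. The third holds because $\tilde b-b+r=(1-b(s,0))(1-b(0,t))$. For the last one put $v=sU+tV$ and use $sU\,tV\le(v/2)^2\le e^{v/2}-1$.

Let $\rho_0$ be the first point at which $r=b/(m+1)$. For $\rho\le\rho_0$ we have $\tilde b^m\ge b^m/e$, so this part of the left side of (\ref{ray}) is at most $e$ times the right side. If there is no such point we are done. Otherwise let $r_0,b_0$ be the values of $r,b$ at $\rho_0$. On $[\rho_0,2\rho_0]$ we have $q^2b^m\le16r_0^2b_0^m$. For $\rho\ge2\rho_0$,
\[
q^2b^m\le(b_0-b)^2b^m\le\frac{4b_0^{m+2}}{(m+2)^2}\le4r_0^2b_0^m.
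\]
So the rest of the left side is at most $8r_0^2b_0^m\rho_0^{-2}$. On $[\rho_0/2,\rho_0]$ we have $r^2\tilde b^m\ge r_0^2b_0^m/(16e)$, and (\ref{ray}) follows.
\end{IEEEproof}

Let $\E_j$ denote integration over $X_j$, let $\E_B=\prod_{j\in B}\E_j$, with the abbreviations $\E_{>i}$ and $\E_{\ge i}$, and put $\partial_j=1-\E_j$. These are commuting orthogonal projections. For symmetric $F$ and $i\ne j$, let $K_{ij}(x,x')$ be the value of $\partial_i\partial_jF$ at $X_i=x$, $X_j=x'$. It is symmetric in $x,x'$ and depends on the other $n-2$ observations. Put
\[
\theta=E\|K_{12}\|_\HS^2,\qquad\bar J=J[a^{n-2}].
\]

\begin{lemma}\label{conditions}
Let $F$ be of divergence type. For every index set $B$ not containing $i$ or $j$, every $u\in L^2(P)$, every $x$, and all values of the remaining observations,
\begin{equation}\label{cond}
\begin{gathered}
|K_{ij}|\le3,\qquad\E_B\|K_{ij}u\|^2\le\frac{64\|u\|^2}{(|B|+2)^2},\\
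\E_B\|K_{ij}(x,\cdot)\|^2\le\frac{48}{|B|+2}.
\end{gathered}
\end{equation}
Moreover,
\begin{equation}\label{variance}
\tbinom n2\|\bar J\|_\HS^2\le\sigma^2+32,\qquad n^2\theta\le C(1+\sigma^2).
\end{equation}
\end{lemma}

\begin{IEEEproof}
Let $A$ be the list of the other $n-2$ observations and let $\Pi$ be the projection onto functions of mean zero. Then $K_{ij}=\Pi J_A\Pi$, so $|K_{ij}|\le4\log2$ by (\ref{bounded}). Since $\E_Be^{-2tS_A}\le a^{|B|}$, Minkowski's inequality gives
\[
\left(\E_BJ_A(x,x')^2\right)^{1/2}\le J[a^{|B|/2}](x,x').
\]
A second use of Minkowski's inequality bounds $\E_B\|K_{ij}u\|^2$ by the squared norm of $J[a^{|B|/2}]\,|\Pi u|$. Also
\[
\|K_{ij}(x,\cdot)\|^2\le2\|J_A(x,\cdot)\|^2+2\int\|J_A(x',\cdot)\|^2dP(x').
\]
Now (\ref{cond}) follows from Lemma \ref{operator}.

The variables $(\Pi\bar J\Pi)(X_i,X_j)$, $i<j$, are the second order terms in the orthogonal Hoeffding decomposition of $F$. Hence
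\begin{equation}\label{hoeffding}
\sigma^2\ge\tbinom n2\|\Pi\bar J\Pi\|_\HS^2\ge\tbinom n2\left(\|\bar J\|_\HS^2-2\|\bar J1\|^2\right).
\end{equation}
Since $\|\bar J1\|\le4/(n-1)$, the first part of (\ref{variance}) follows. The second part follows from $\theta\le E\|J_A\|_\HS^2$ and Lemma \ref{reverse}.
\end{IEEEproof}

\section{Gaussian approximation}

The bounds (\ref{cond}) are strong only when many observations are integrated out. We therefore reveal the observations one at a time and integrate over those not yet seen.

\begin{theorem}\label{abstract}
Let $F$ be a symmetric square integrable function of the observations that satisfies (\ref{cond}) and has $\sigma>0$. Then $\Delta(F)\le C\sqrt\Lambda/\sigma^2$, where
\[
\Lambda=nEh^2+nEh^4+n^2\theta.
\]
\end{theorem}

\begin{IEEEproof}
Put $m_i=n+1-i$ and note that $\sum_im_i^{-1/2}\le2\sqrt n$.

\emph{Step 1: moments.} Let $g_i(x)$ be the value of $\partial_iF$ at $X_i=x$, and put $h_i=\E_{>i}g_i$. These are random functions with mean zero under $P$. By symmetry $h_i=\E_{\ge i}g_n$, and $(h_i,g_i)$ has the same distribution as $(h_i,g_n)$. Thus $h=h_1,\dots,h_n=g_n$ is a martingale with increments
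\[
d_j=h_{j+1}-h_j=(\E_{>j}K_{nj})(\cdot,X_j).
\]
We have $|d_j|\le3$ and $E\|d_j\|^2\le\theta$, so $E\|h_i\|^2\le\Lambda/n$. By (\ref{cond}) the conditional variance $v_j(x)=\E_jd_j(x)^2$ is at most $C/m_j$, and therefore $E\|v_j\|^2\le C\theta/m_j$. Burkholder's inequality \cite{Burkholder} says that, for each $x$,
\[
E\Big(\sum_jd_j\Big)^4\le CE\Big(\sum_jv_j\Big)^2+C\sum_jEd_j^4.
\]
Integrating over $x$ and using Minkowski's inequality we get
\begin{equation}\label{fourth}
E\int(g_n-h)^4dP\le Cn\theta.
\end{equation}

\emph{Step 2: Stein's method.} This step follows Chatterjee \cite{Chatterjee08} and Shao and Zhang \cite{Shao19,Shao25}. We may assume $\Lambda<\infty$. Let $X_1',\dots,X_n'$ be an independent copy of the sample, and let $\E_j$ integrate over $X_j'$ as well. For a function $U$ of the sample, $U^{(i)}$ is obtained by replacing $X_i$ with $X_i'$. From $V-EV=\sum_i\E_{>i}\partial_iV$ and the exchangeability of $X_i$ and $X_i'$ we get
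\begin{equation}\label{cov}
\Cov(U,V)=\frac12\sum_iE\big[(U-U^{(i)})\E_{>i}(V-V^{(i)})\big].
\end{equation}
Put $W=(F-EF)/\sigma$ and
\begin{align*}
\delta_i&=F-F^{(i)}=g_i(X_i)-g_i(X_i'),\\
\epsilon_i&=\E_{>i}\delta_i=h_i(X_i)-h_i(X_i').
\end{align*}
Then $T=\frac12\sum_i\epsilon_i\delta_i$ has mean $\sigma^2$. By (\ref{fourth}), $E\epsilon_i^4\le E\delta_i^4\le C\Lambda/n$.

Let $f$ be the bounded solution of $f'(w)-wf(w)=1_{w\le s}-\Phi(s)$. Then $|f'|\le1$, and $wf(w)$ is increasing with $|wf(w)|\le1$ \cite[Lemma 2.3]{Chen}. So $\tau(w)=wf(w)+1_{w>s}$ is increasing, $|\tau|\le2$, and $|f'(w)-f'(w')|\le|\tau(w)-\tau(w')|$. By (\ref{cov}),
\begin{multline*}
\Pr(W\le s)-\Phi(s)=E[f'(W)(1-T/\sigma^2)]\\
+\frac1{2\sigma}\sum_iE\Big[\epsilon_i\int_0^{\delta_i/\sigma}(f'(W)-f'(W-v))\,dv\Big].
\end{multline*}
The absolute value of the last line is at most
\[
\frac1{2\sigma^2}\sum_iE\big[|\epsilon_i|\delta_i(\tau(W)-\tau(W^{(i)}))\big].
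\]
By exchangeability this equals $\sigma^{-2}E[\tau(W)\sum_i|\epsilon_i|\delta_i]$. Thus
\begin{equation}\label{stein}
\sigma^2\Delta(F)\le E|T-ET|+2E\Big|\sum_i|\epsilon_i|\delta_i\Big|.
\end{equation}

\emph{Step 3: conditionally centered sums.} Let $V_i$ be either $\epsilon_i\delta_i/2$ or $|\epsilon_i|\delta_i$. For $i\ne j$ we have $E[\partial_iV_i\,\partial_jV_j]=E[\partial_i\partial_jV_i\,\partial_i\partial_jV_j]$, so
\[
E\Big(\sum_i\partial_iV_i\Big)^2\le\sum_iEV_i^2+\sum_{i\ne j}E(\partial_jV_i)^2.
\]
The first sum is at most $C\Lambda$. For the second, fix $i\ne j$ and put
\begin{gather*}
\eta=\partial_j\delta_i=K_{ij}(X_i,X_j)-K_{ij}(X_i',X_j),\\
\zeta=\partial_j\epsilon_i=\E_{>i}\eta,\qquad\rho=\E_j\E_{>i}\eta^2.
\end{gather*}
Then $E\rho=2\theta$, and $\rho\le C/m_i$ by (\ref{cond}), so $E\rho^2\le C\theta/m_i$. Compare $V_i$ with the variable formed in the same way from $\E_j\epsilon_i$ and $\E_j\delta_i$, which does not depend on $X_j$. This gives
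\[
E(\partial_jV_i)^2\le3E\big[(\E_j\epsilon_i)^2\eta^2+(\E_j\delta_i)^2\zeta^2+\eta^2\zeta^2\big].
\]
In the first term $\eta^2$ may be replaced by $\rho$, because $\E_j\epsilon_i$ depends neither on $X_j$ nor on the observations after the $i$th. In the second we use $\E_j\zeta^2\le\rho$, and in the third $|\zeta|\le6$. Therefore
\[
E(\partial_jV_i)^2\le C\sqrt{E\delta_i^4\,E\rho^2}+C\theta\le\frac{C\Lambda}{n^{3/2}m_i^{1/2}},
\]
and $E(\sum_i\partial_iV_i)^2\le C\Lambda$.

If $V_i=|\epsilon_i|\delta_i$, then $\E_iV_i=0$ by antisymmetry, so the last term of (\ref{stein}) is at most $C\sqrt\Lambda$. If $V_i=\epsilon_i\delta_i/2$, then $\sum_i\partial_iV_i=T-\sum_i\langle h_i,g_i\rangle$. Since standard deviations are subadditive, it remains to prove
\begin{equation}\label{goal}
\Var\langle h_i,g_i\rangle=\Var\langle h_i,h_n\rangle\le\frac{C\Lambda}{nm_i}.
\end{equation}

\emph{Step 4: conditional variances.} For $i\le j<n$ apply (\ref{cond}) with $B=\{i,\dots,n-1\}\setminus\{j\}$. As $h_i$ depends only on $X_1,\dots,X_{i-1}$, we get
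\[
E\langle h_i,d_j\rangle^2\le E\|K_{nj}h_i\|^2\le C\Lambda/(nm_i^2).
\]
These terms are orthogonal in $j$, so for $i\le l\le n$
\begin{equation}\label{cross}
E\langle h_i,h_l-h_i\rangle^2\le C\Lambda/(nm_i).
\end{equation}

Assume in addition that $m_i\le2m_l$, and put $u=h_l-h_i$. Then $E\|u\|^2\le(l-i)\theta\le m_l\theta$. For $j<l$ we have $\partial_ju=N(\cdot,X_j)$, where $N=\E_{\ge l}K_{nj}$ if $j\ge i$ and $N=(\E_{\ge l}-\E_{\ge i})K_{nj}$ if $j<i$. By (\ref{cond}), $\|N\|_\op\le C/m_l$ and $\|\partial_ju\|^2\le C/m_l$. Also $E\|\partial_ju\|^2\le\theta$. Neither $N$ nor $\E_ju$ depends on $X_j$. The Efron-Stein inequality $\Var U\le\sum_jE(\partial_jU)^2$ now gives
\begin{align*}
\Var\|u\|^2&\le\sum_{j<l}E\left(\|u\|^2-\|\E_ju\|^2\right)^2\\
&\le\sum_{j<l}E\left[8\|N\E_ju\|^2+2\|\partial_ju\|^4\right]\\
&\le Cn\theta/m_l\le C\Lambda/(nm_l).
\end{align*}
Together with (\ref{cross}) this shows that $\|h_l\|^2-\|h_i\|^2$ has standard deviation at most $C\sqrt{\Lambda/(nm_l)}$.

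From any $l$ we can go back to the index $1$ by steps that double $m$, followed by one step that at most doubles it. Since $h_1$ is not random, summing a geometric series gives $\Var\|h_l\|^2\le C\Lambda/(nm_l)$ for every $l$. Combined with (\ref{cross}) for $l=n$, this proves (\ref{goal}).
\end{IEEEproof}

This leads to our main result.

\begin{theorem}\label{main}
There is an absolute constant $C$ such that for all $P$, $Q$, $\Psi$ and $n$ with $0<\sigma<\infty$,
\[
\Delta(Z)\le C\left(\frac1\sigma+\frac{\sqrt{nEh^4}}{\sigma^2}\right).
\]
In particular $\Delta(Z)\le C(1+\sup|h|)/\sigma$. The same holds for every statistic of divergence type.
\end{theorem}

\begin{IEEEproof}
For $\sigma\le1$ there is nothing to prove. For $\sigma>1$, Lemma \ref{conditions} shows that Theorem \ref{abstract} applies with $\Lambda\le C\sigma^2+nEh^4$. For the second bound use $nEh^4\le\sigma^2\sup h^2$.
\end{IEEEproof}

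\begin{theorem}\label{lindeberg}
Let the spaces, $P$, $Q$ and $\Psi$ depend on $n$ in any way such that $\sigma$ is finite and tends to infinity. Then $\Delta(Z)\to0$ if and only if
\begin{equation}\label{lind}
\frac n{\sigma^2}E\big[h^2;|h|>\varepsilon\sigma\big]\to0\quad\text{for every }\varepsilon>0.
\end{equation}
\end{theorem}

\begin{IEEEproof}
Put $W=(Z-EZ)/\sigma$, $B=\{|h|>\varepsilon\sigma\}$, $V=\sigma^{-1}\sum_i(h1_B)(X_i)$ and $U=W-V$.

If (\ref{lind}) holds, it also holds along some sequence $\varepsilon=\varepsilon_n\to0$, and then $\Var V\to0$. The statistic $\sigma U$ is of divergence type, and its function $h$ is bounded by $2\varepsilon_n\sigma$. Theorem \ref{main} gives $\Delta(U)\to0$, and hence $\Delta(Z)\to0$.

Conversely, assume $\Delta(Z)\to0$ and fix $\varepsilon$. Then $nP(B)\le\varepsilon^{-2}$ and $EV^2\le1+\varepsilon^{-2}$. We have $V=V^{(i)}$ unless $X_i$ or $X_i'$ lies in $B$. So (\ref{cov}) gives, for real $s,t$,
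\[
|\Cov(e^{\mathrm isU},e^{\mathrm itV})|\le2|s|\,nE\big[|U-U^{(n)}|;X_n\in B\big].
\]
When $X_n\in B$, the quantity $\sigma|U-U^{(n)}|$ is at most
\[
|(g_n-h)(X_n)|+|(g_n-h)(X_n')|+|h(X_n')|.
\]
Apply H\"{o}lder's inequality, (\ref{fourth}) and (\ref{variance}) to the first two terms, and independence to the third. The covariance is then $O(\sigma^{-1/2}+n^{-1/2})$.

Thus every weak limit point of $(U,V)$ has independent components with a Gaussian sum. By Cram\'{e}r's decomposition theorem both components are Gaussian or constant. But $\Pr(V=0)\ge(1-P(B))^n$ is bounded away from zero for large $n$, so $V\to0$ in probability. Since $EW^2=1$ and the limit of $W$ is standard Gaussian, $W^2$ is uniformly integrable. As $V$ is bounded in $L^2$, it follows that $E[WV]\to0$. Finally, $E[WV]$ is the left side of (\ref{lind}).
\end{IEEEproof}

Condition (\ref{lind}) can fail. Let $P=Q$ give probability $1-1/n$ to one letter and spread the rest evenly over $\lceil e^n\rceil$ letters. Without compression $Z/n$ then has a Poisson limit.

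\section{The distribution under the null hypothesis}

From now on $P=Q$, so that $Ek(X,y)=1$ for $\nu$-almost every $y$. Let $Y$ be the output of $\Psi$ with input $X$. Given $Y$, the input has density $k(\cdot,Y)$ with respect to $Q$. Let $X'$ be a conditionally independent copy of $X$ given $Y$. We bound the quantities in Theorem \ref{main} in terms of this triple.

\begin{lemma}\label{lower}
Let $\mathcal E\subseteq\Omega^2$. Assume that with probability at least $\delta>0$ we have $(X,X')\in\mathcal E$, $k(X,Y)\le M$ and $k(X',Y)\le M$. Then
\[
\|\bar J\|_\HS\ge\frac{\delta}{(n+M)\sqrt{Q^2(\mathcal E)}}.
\]
Hence every statistic of divergence type satisfies
\[
\min(1,1/\sigma)\le C\delta^{-1}(1+M/n)\sqrt{Q^2(\mathcal E)}.
\]
\end{lemma}

\begin{IEEEproof}
Jensen's inequality in (\ref{second}) gives
\[
\bar J(x,x')\ge\int\frac{k(x,y)k(x',y)}{n+(k(x,y)+k(x',y))/2}\,d\nu(y).
\]
So $\int_{\mathcal E}\bar J\,dQ^2\ge\delta/(n+M)$. Apply the Cauchy-Schwarz inequality and (\ref{variance}).
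\end{IEEEproof}

We mostly use this through a \emph{good event} for $(X,Y)$. If it has probability $p$, then by Jensen's inequality it holds for both $(X,Y)$ and $(X',Y)$ with probability at least $p^2$.

\begin{lemma}\label{linear}
Put $L=\log(1+k(X,Y)/n)$. For the statistic $Z$ we have $Eh^4\le C(Eh^2+EL^4)$. Hence, if $\sigma>0$,
\begin{equation}\label{null}
\Delta(Z)\le C\left(\frac1\sigma+\frac{\sqrt{nEL^4}}{\sigma^2}\right).
\end{equation}
\end{lemma}

\begin{IEEEproof}
We have $h=f-Ef$, where
\[
f(x)=E\int\!\int_0^{k(x,y)}\log\frac{S_A(y)+u}n\,du\,d\nu(y)
\]
and $A$ consists of $n-1$ observations. From $S_A\ge0$ and Jensen's inequality,
\begin{equation}\label{fbounds}
\ell(x)-\log n-1\le f(x)\le E[L\mid X=x].
\end{equation}
So $Ef_+^4\le EL^4$.

For the negative part let $\chi(s)=\log_+^4(n/(4s))$, which is decreasing and has integral $6n$. Write $k_i=k(X_i,y)$ and $S=\sum_{i\le n}k_i$. By Jensen's inequality and symmetry,
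\[
E(-f-\log4)_+^4\le\frac1n\int E\Big[\sum_i\int_{S-k_i}^S\chi\Big]d\nu.
\]
For $S>0$ the $i$th inner integral is at most $(k_i/S)\int_0^S\chi$, so the sum is at most $6n$. It vanishes unless $S-\max k_i<n/4$. In that case $\sum_i\xi_i<n/2$, where $\xi_i=\min(k_i,n/4)$.

Let $q=E[\min(1,4k(X,Y)/n)\mid Y=y]$. Then $E\xi_i\ge1-q$ and $E\xi_i^2\le nq/4$. If $q\le1/4$, Chernoff's method with $e^{-v}\le1-v+v^2/2$ for $v\ge0$ gives $\Pr(\sum_i\xi_i<n/2)\le e^{-1/(8q)}$. In all cases this probability is therefore at most $Cq^4$, and $\int q^4d\nu\le CEL^4$.

Let $f_0$ be $f$ truncated to $[-\log4,0]$. We have shown that $E(f-f_0)^4\le CEL^4$. Finally, $E(f_0-Ef_0)^4\le C\Var f_0\le CEh^2$.
\end{IEEEproof}

\begin{example}[Test of uniformity continued]
The good event $X=Y$ has probability at least $\alpha$. With $M=l$ and $\mathcal E$ the diagonal we get
\[
\Delta(Z)\le C\alpha^{-2}\left(l^{-1/2}+l^{1/2}/n\right).
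\]
Take $\alpha=1$ and $l=\lfloor n^{7/4}\rfloor$. Then $\sigma\to\infty$, and with probability tending to one no letter occurs three times. On that event $Z$ lies in a lattice of span $2\log2$. By Chebyshev's inequality $Z$ has an atom of size at least $c/\sigma$. So the order $1/\sigma$ in Theorem \ref{main} cannot be improved.

The theorem is false for Pearson's $\chi^2$ statistic. For $l=n^2$ that statistic has no linear part and its variance tends to infinity. Yet it is an affine function of the number of coinciding pairs, which is asymptotically Poisson.
\end{example}

\begin{example}[Normality test continued]
For all $\alpha$ and $n$,
\[
\Delta(Z)\le C\left((1-\alpha^2)^{1/4}+n^{-1/2}\right).
\]
So the conjecture holds whenever $\alpha\to1$, at any speed. To prove the bound put $M=(1-\alpha^2)^{-1/2}$, so that
\[
k(x,y)=M\exp\left(x^2/2-M^2(x-\alpha y)^2/2\right).
\]

Let $M\le n$. The good event $|X|\le2$, $|X-\alpha Y|\le2/M$ has probability at least $1/2$, and on it $k\le e^2M$. Lemma \ref{lower} with $\mathcal E=\{|x-x'|\le4/M\}$ gives $\min(1,1/\sigma)\le CM^{-1/2}$. With $v(x)=Me^{x^2/2}/n$,
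\begin{align*}
nEL^4&\le M\int\frac{\log^4(1+v)}v\,dx\\
&\le CM\int e^{-|x^2/2-\log(n/M)|/2}dx\le CM.
\end{align*}
Now (\ref{null}) gives $\Delta(Z)\le CM^{-1/2}$.

Let $M>n$. Then $\alpha^2\ge3/4$, and $\ell(x)=\log M+\alpha^2(x^2-1)/2$. By (\ref{fbounds}),
\[
3x^2/8-3/2\le f(x)-\log(M/n)\le x^2/2+1.
\]
Hence $Eh^4\le C$, and a comparison of $|x|\le1$ with $|x|\ge4$ shows that $Eh^2\ge c$. So $\sigma^2\ge cn$, and Theorem \ref{main} gives $\Delta(Z)\le Cn^{-1/2}$.
\end{example}

\begin{example}[Angular data continued]
Let $\kappa\ge1$ and $M=\sqrt\kappa$. Up to bounded factors $k(x,y)$ equals $Me^{-\kappa(1-\cos(x-y))}$. With the good event $|X-Y|\le1/M$ we get
\[
\Delta(Z)\le C\left(\kappa^{-1/4}+\kappa^{1/4}/n\right).
\]
In fact, for $\kappa_n\ge1$, \emph{the statistic is asymptotically Gaussian if and only if $\kappa_n\to\infty$ and $\kappa_n/n^4\to0$.} For necessity we show that otherwise $(Z-EZ)/\sigma$ is bounded below along a subsequence.

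Suppose that $\kappa_n$ is bounded. Then $Z\ge0$, and $EZ\le\sup k$ because information divergence is at most $\chi^2$-divergence. The density $k$ is bounded above and below, so (\ref{second}) shows that $n\bar J(x,x')-\int k(x,y)k(x',y)d\nu\to0$ uniformly. Hence $n\langle\cos,\bar J\cos\rangle$ stays away from zero, and by (\ref{hoeffding}) so does $\sigma$.

Suppose instead that $n^2/M$ is bounded. From $\log(1+v)\le\sqrt v$ we get
\[
EG(X_1,X_2)\le2\int\big(E\sqrt{k(X,y)}\big)^2d\nu(y)\le C/M.
\]
By (\ref{bounded}) and telescoping, $G\le\sum_{i<j}G(X_i,X_j)$, so $EG\le Cn^2/M$. The function $\bar J1$ is constant and at most $C/M$, while $\|\bar J\|_\HS^2\ge c/M$ for large $n$ by Lemma \ref{lower}. Thus (\ref{hoeffding}) gives $\sigma^2\ge cn^2/M$. Since $\ell$ is constant, (\ref{split}) gives $(Z-EZ)/\sigma\ge-EG/\sigma\ge-Cn/\sqrt M$.
\end{example}

\section{General sources}

We now turn to sources for which the optimal kernel cannot be calculated. The null hypothesis still generates the data, and $R$ denotes its rate distortion function.

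\begin{theorem}\label{general}
Let $Q$ be a distribution without atoms on a complete separable metric space, and let the distortion be a positive power of the metric. Use optimal kernels at distortion levels $d_n\to0$ with $\limsup R(d_n)/\log n<1$, and assume that $Z$ has finite variance. Then $\sigma\to\infty$, so $Z$ is asymptotically Gaussian if and only if (\ref{lind}) holds. In particular $Z$ is asymptotically Gaussian if $Q$ is the Haar measure on an infinite compact group and the metric and the kernels are invariant.
\end{theorem}

\begin{IEEEproof}
We have $E\log_+k(X,Y)\le R(d_n)+1/e$. By Markov's inequality $\Pr(k(X,Y)\le n)\ge2p$ for some $p>0$ and all large $n$. Fix $\varepsilon>0$. Since $d_n\to0$, the good event that $k(X,Y)\le n$ and $X$ is within $\varepsilon$ of $Y$ eventually has probability at least $p$. Apply Lemma \ref{lower} to the set $\mathcal E$ of pairs within distance $2\varepsilon$. As $Q$ has no atoms, $Q^2(\mathcal E)\to0$ for $\varepsilon\to0$, so $\sigma\to\infty$. On a group, invariance gives $h=0$.
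\end{IEEEproof}

In Euclidean space the optimality of the kernel also controls the linear part. We use the slope $\beta$ as parameter. The number $M$ below plays the role of the number of bins.

\begin{theorem}\label{euclid}
Let $d(x,y)=|x-y|^r$ on $\mathbb R^s$ with $r>0$. Assume that $Q$ has a finite moment of order $r$ and a non-zero absolutely continuous part. Let $\Psi$ minimize $I(X;Y)+\beta Ed(X,Y)$ for some $\beta\ge1$, and put $M=\beta^{s/r}$. Then
\[
\Delta(Z)\le C\left(M^{-1/2}+M^{1/2}/n\right)\log n.
\]
If $Q$ has bounded support and $M\le n$, then $\Delta(Z)\le CM^{-1/2}$. The constants depend only on $Q$, $r$ and $s$. In particular, for bounded support $Z$ is asymptotically Gaussian whenever $M\to\infty$ and $M=o(n^2/\log^2n)$.
\end{theorem}

\begin{IEEEproof}
By the optimality conditions of rate distortion theory \cite{Csiszar}, $k(x,y)=\lambda(x)e^{-\beta d(x,y)}$ for a function $\lambda$ with
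\[
\int\lambda(x)e^{-\beta d(x,y)}dQ(x)\le1\quad\text{for all }y\in\mathbb R^s.
\]
Divide $\mathbb R^s$ into cubes of diameter $\varepsilon=\beta^{-1/r}$. Choosing $y$ in a cube shows that the integral of $\lambda\,dQ$ over it is at most $e$. Summing over cubes we get, for integers $t\ge1$,
\begin{gather}
\Pr(|X-Y|>t\varepsilon)\le C\sum_{j\ge t}j^se^{-j^r},\label{distance}\\
E\left[\lambda(X)(1+|X|)^{-s-1}\right]\le CM.\label{weight}
\end{gather}

Choose a bounded set $B$ with $Q(B)>0$ on which $Q$ has a bounded density. Consider the good event $X\in B$, $|X-Y|\le t\varepsilon$, $\lambda(X)\le tM$. By (\ref{distance}), (\ref{weight}) and Markov's inequality it has probability at least $Q(B)/2$ if $t$ is a large constant. The set $\mathcal E$ of pairs in $B^2$ within distance $2t\varepsilon$ has $Q^2(\mathcal E)\le C/M$. Lemma \ref{lower} gives
\begin{equation}\label{sigma}
\min(1,1/\sigma)\le C\left(M^{-1/2}+M^{1/2}/n\right).
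\end{equation}

By (\ref{weight}) and the moment assumption, $\Pr(\log\lambda(X)>\log M+u)\le Ce^{-cu}$ for $u\ge0$. We have $0\le\ell\le\log\lambda$, so $\sigma$ is finite. By (\ref{split}) and (\ref{addone}), $|h|\le\ell+E\ell+1+\log n$. We may assume $M\le n^2$. For $b=C\log n$ with $C$ large it follows that $nE[h^4;|h|>b]\le1$, so $nEh^4\le b^2\sigma^2+1$. Theorem \ref{main} and (\ref{sigma}) give the first bound.

For bounded support, $\log^4(1+v)\le Cv$ and (\ref{weight}) give $nEL^4\le CE\lambda(X)\le CM$. The second bound follows from (\ref{null}) and (\ref{sigma}).
\end{IEEEproof}

Since the constant in Theorem \ref{main} is absolute, the dimension may also grow.

\begin{example}[Random codes]
Consider a discrete memoryless channel and an input distribution with $I=I(X;Y)>0$. Put $I'=I(X;X')$, where $X'$ is as before. Then $0<I'\le I$, because independence of $X$ and $X'$ would force $E[u(X)\mid Y]$ to be constant for every $u$. Draw $n=\lceil e^{mR}\rceil$ codewords of length $m$ with independent letters, where $R$ now denotes a fixed rate. The mutual information between a uniform message and the output is $\log n-G/n$, and the soft covering divergence is $Z/n$.

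For both $G$ and $Z$ we have $\sup|h|=O(m)$ by (\ref{addone}). Take $M=e^{m(I+\varepsilon)}$. Let $\mathcal E$ be the set of pairs of words at which the joint distribution of $(X,X')$ has density at least $e^{m(I'-\varepsilon)}$ with respect to $Q^2$. Then $Q^2(\mathcal E)\le e^{-m(I'-\varepsilon)}$, and by the law of large numbers Lemma \ref{lower} applies with $\delta\to1$. So $\Delta(G)$ and $\Delta(Z)$ are
\[
O\left(me^{-m(I'-\varepsilon)/2}\big(1+e^{m(I+\varepsilon-R)}\big)\right).
\]
Thus both quantities are asymptotically Gaussian, with exponentially small error, at every rate $R>I-I'/2$. This includes the critical rate $R=I$.
\end{example}

\section{Discussion}

The rate distortion test can be calibrated from two numbers. The test that rejects when $Z>EZ+\sigma\Phi^{-1}(1-\gamma)$ has significance level within $\Delta(Z)$ of $\gamma$, where the moments are taken under the null hypothesis. When the linear part vanishes, the variance itself bounds the error. No quadratic expansion is involved, and in the examples the approximation remains valid with far more bins than observations.

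Three things are left open. We have not tried to make the constant $C$ small. The error is additive, so it does not give the relative accuracy of very small $p$-values. Finally, the theorems say nothing when $\sigma$ stays bounded. Both $\chi^2$ and Poisson limits occur in that case, and it would be interesting to describe all the possible limits.

\begin{thebibliography}{99}

\bibitem{Hoeffding} W. Hoeffding, ``Asymptotically optimal tests for multinomial distributions,'' \emph{Ann. Math. Statist.}, vol. 36, pp. 369--401, 1965.

\bibitem{Wilks} S. S. Wilks, ``The large-sample distribution of the likelihood ratio for testing composite hypotheses,'' \emph{Ann. Math. Statist.}, vol. 9, pp. 60--62, 1938.

\bibitem{Harremoes} P. Harremo\"{e}s, ``Testing goodness-of-fit via rate distortion,'' arXiv preprint, March 2009.

\bibitem{Holst} L. Holst, ``Asymptotic normality and efficiency for certain goodness-of-fit tests,'' \emph{Biometrika}, vol. 59, pp. 137--145, 1972.

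\bibitem{Morris} C. Morris, ``Central limit theorems for multinomial sums,'' \emph{Ann. Statist.}, vol. 3, pp. 165--188, 1975.

\bibitem{Quine} M. P. Quine and J. Robinson, ``Normal approximations to sums of scores based on occupancy numbers,'' \emph{Ann. Probab.}, vol. 12, pp. 794--804, 1984.

\bibitem{Bickel} P. J. Bickel and M. Rosenblatt, ``On some global measures of the deviations of density function estimates,'' \emph{Ann. Statist.}, vol. 1, pp. 1071--1095, 1973.

\bibitem{Hall} P. Hall, ``Central limit theorem for integrated square error of multivariate nonparametric density estimators,'' \emph{J. Multivariate Anal.}, vol. 14, pp. 1--16, 1984.

\bibitem{Berlinet} A. Berlinet, ``How to get central limit theorems for global errors of estimates,'' \emph{Appl. Math.}, vol. 44, pp. 81--96, 1999.

\bibitem{Sreekumar} S. Sreekumar, Z. Goldfeld, and K. Kato, ``Limit distribution theory for $f$-divergences,'' arXiv:2211.11184.

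\bibitem{Yassaee} M. H. Yassaee, ``Almost exact analysis of soft covering lemma via large deviation,'' arXiv:1902.07956.

\bibitem{Cuff} P. Cuff, ``A stronger soft-covering lemma and applications,'' arXiv:1508.01602.

\bibitem{Truong} L. V. Truong, G. Cocco, J. Font-Segura, and A. Guill\'{e}n i F\`{a}bregas, ``Concentration properties of random codes,'' arXiv:2203.07853.

\bibitem{Chatterjee08} S. Chatterjee, ``A new method of normal approximation,'' \emph{Ann. Probab.}, vol. 36, pp. 1584--1610, 2008.

\bibitem{Chatterjee09} S. Chatterjee, ``Fluctuations of eigenvalues and second order Poincar\'{e} inequalities,'' \emph{Probab. Theory Related Fields}, vol. 143, pp. 1--40, 2009.

\bibitem{Last} G. Last, G. Peccati, and M. Schulte, ``Normal approximation on Poisson spaces: Mehler's formula, second order Poincar\'{e} inequalities and stabilization,'' \emph{Probab. Theory Related Fields}, vol. 165, pp. 667--723, 2016.

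\bibitem{Trauthwein} T. Trauthwein and J. E. Yukich, ``Second-order Poincar\'{e} inequalities and localization on the Poisson space,'' arXiv:2605.23292.

\bibitem{Merhav} N. Merhav and I. Sason, ``An integral representation of the logarithmic function with applications in information theory,'' \emph{Entropy}, vol. 22, 2020.

\bibitem{Burkholder} D. L. Burkholder, ``Distribution function inequalities for martingales,'' \emph{Ann. Probab.}, vol. 1, pp. 19--42, 1973.

\bibitem{Shao19} Q.-M. Shao and Z.-S. Zhang, ``Berry-Esseen bounds of normal and nonnormal approximation for unbounded exchangeable pairs,'' \emph{Ann. Probab.}, vol. 47, pp. 61--108, 2019.

\bibitem{Shao25} Q.-M. Shao and Z.-S. Zhang, ``Berry-Esseen bounds for functionals of independent random variables,'' \emph{Stochastic Process. Appl.}, 2025.

\bibitem{Chen} L. H. Y. Chen, L. Goldstein, and Q.-M. Shao, \emph{Normal Approximation by Stein's Method}. Springer, 2011.

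\bibitem{Csiszar} I. Csisz\'{a}r, ``On an extremum problem of information theory,'' \emph{Studia Sci. Math. Hungar.}, vol. 9, pp. 57--71, 1974.

\end{thebibliography}

\end{document}
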